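# Laying Out Graphs of Bandwidth $k$ with Bandwidth $k^{O(\sqrt k)}$, and a Nearly Matching Conditional Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Whether a graph with $n$ nodes has bandwidth at most $k$ can be decided in $n^{O(k)}$ time. In this paper, we ask how good a layout can be guaranteed when the exponent of the running time may not depend on $k$. The best guarantee known for general graphs is doubly exponential in $k$. We give a deterministic algorithm that, in $2^{O(k)}n^{O(1)}$ time, either proves that the bandwidth exceeds $k$ or finds a layout of bandwidth $2^{O(\sqrt k\log k)}$. With randomization, a guarantee of the same form is reached in polynomial time. We also give evidence that the square root is the right exponent. Even for trees, no $f(k)n^{O(1)}$ time algorithm guarantees bandwidth $2^{o(\sqrt k)}$, unless satisfiability of Boolean formulas with $\nu$ variables and size $m$ can be decided in $2^{\varepsilon\nu}m^{O(1)}$ time for every $\varepsilon>0$. Subject to this assumption, a question of Dregi and Lokshtanov has a negative answer.

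**Key words:** bandwidth, lower bound, enumerative algorithm, parameterized approximation, hardness of approximation.

## 1 Introduction

The *bandwidth* $\phi(G)$ of a graph $G$ is the least $k$ such that the nodes can be ordered with adjacent nodes at most $k$ positions apart. Sparse matrix computations lead to graphs whose bandwidth is much smaller than their number $n$ of nodes. Dynamic programming decides whether $\phi(G)\le k$ in $n^{O(k)}$ time [12, 9]. As Caprara and Salazar-González [3] observe, the exponent confines this method to tiny values of $k$. They use instead an enumerative scheme driven by lower bounds that count the nodes close to a given node. Bounds of this kind, including the classical density bound, are good in practice, but they can remain constant on trees of unbounded bandwidth [5].

It is then natural to ask how tightly $\phi(G)$ can be enclosed between a proven lower bound and a layout when the exponent of the running time is fixed. The approximation algorithms for general graphs that follow Feige [8] have ratios polylogarithmic in $n$, so their guarantee is unbounded even if $\phi(G)$ is constant. Every constant ratio is $\mathcal{NP}$-hard [7], but this does not exclude running times of the form $f(k)n^{O(1)}$.

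Dregi and Lokshtanov [6] showed how to lay out a tree of bandwidth $k$ with bandwidth $k^{O(k)}$ in polynomial time. They asked whether a ratio polynomial in $k$ is possible for trees, either in polynomial time or in $f(k)n^{O(1)}$ time. For general graphs, the first guarantee depending only on $k$ is due to Chudnovsky, Lokshtanov and Nevo [4]. In $2^{O(9^k)}n^{O(1)}$ time, their algorithm finds either a subtree of bandwidth at least $k$ or a layout of bandwidth at most $(10^{85}k^{28})^{4^k}$.

In this work, we first reduce the guarantee from doubly exponential to subexponential. This also improves the bound for trees. Unlike the algorithm of [4], ours does not return a subtree as an obstruction.

**Theorem 1** *There is a deterministic algorithm that, given a graph $G$ and an integer $k\ge1$, runs in $2^{O(k)}n^{O(1)}$ time and either correctly reports $\phi(G)>k$ or returns a layout of bandwidth at most $(100k)^{15\lceil\sqrt k\rceil}$.*

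We then show that a substantially better guarantee would give fast satisfiability algorithms. For a function $g$, the *$g$-gap problem* is to distinguish, given $G$ and $k$, between $\phi(G)\le k$ and $\phi(G)>g(k)$.

**Theorem 2**

*(a) Suppose the $g$-gap problem on trees can be solved in $f(k)n^{O(1)}$ time, for some $f$ and some $g(k)=2^{o(\sqrt k)}$. Then, for every $\varepsilon>0$, satisfiability of Boolean formulas with $\nu$ variables and size $m$ can be decided in $2^{\varepsilon\nu}m^{O(1)}$ time, where the polynomial depends on $\varepsilon$.*

*(b) Suppose it can be solved in polynomial time for $g(k)=k^C$, where $C\ge1$ is a constant. Then, for some $\delta>0$, satisfiability of formulas of size polynomial in $\nu$ can be decided in $2^{O(\nu^{1-\delta})}$ time.*

The assumption that the conclusion of (a) is false is the analogue, for arbitrary formulas, of the exponential time hypothesis [10]. It follows from that hypothesis, but it does not require 3-SAT to be hard. Hypotheses on general formulas were advocated in [1]. Under this assumption, the best guarantee achievable in $f(k)n^{O(1)}$ time is $\exp(k^{1/2+o(1)})$, both for trees and for general graphs, and both questions of [6] have a negative answer.

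The square root arises as follows. We show that layouts of balls can be merged at the loss of a factor polynomial in $k$, once a suitable chain of cuts is known. In a layout of bandwidth $k$, fewer than $s$ disjoint paths can run alongside a ball of bandwidth larger than $k-s$. A cut near such a ball is therefore described by $s$ approximate locations instead of $k$ exact ones. This gives a recursion in which each step reduces either the bandwidth by $s$ or the size by a factor $n^{1/s}$. Its depth is about $k/s+s$, and we take $s=\lceil\sqrt k\rceil$.

Searching for a chain of cuts is the idea of [12, 9]. The merging step adapts the extension of Lipschitz functions by a maximum of cones [11], on balls of slowly varying radius as in [14]. A different extension theorem for layouts appears in [4]. The trees for Theorem 2 force paths to overlap at separated scales, an idea used in [5, 7]. The new features are that the forced overlap doubles at each level while the cost for a satisfiable formula grows only additively, and that the assignment is stored in the relative shifts of a few long paths.

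### Basic definitions and notation

Components can be laid out separately, so we consider connected graphs. A *layout* of $G=(V,E)$ is a bijection $\tau:V\to\{1,\dots,n\}$, and its bandwidth is the maximum of $|\tau(u)-\tau(v)|$ over the edges $(u,v)$. Restricting the order to a subgraph does not increase the bandwidth. We write $G[S]$ for the subgraph induced by $S$. Logarithms are to base 2.

For real $x\ge0$, $N_x(S)$ is the set of nodes within distance $x$ of some node of $S$, and $N_x(v)$ is called a *ball*. We use the lower bound
$$\alpha(G):=\max_{v\in V}\ \max_{x=1,\dots,n}\left\lceil\frac{|N_x(v)|-1}{2x}\right\rceil\le\phi(G),$$
which can be computed in polynomial time [2, 3]. If $\alpha(G)\le k$, then
$$|N_x(v)|\le 2kx+1\qquad(v\in V,\ x\ge0).\tag{1}$$

Suppose the nodes of a set $C$ are at pairwise distance more than $r>0$. The balls of radius $r/2$ around them are disjoint and, if $|C|\ge2$, each has more than $r/2$ nodes. Hence
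$$|C|\le\max\{1,\ 2|N_{r/2}(C)|/r\}.\tag{2}$$
A maximal such set is an *$r$-net*. Every node is within distance $r$ of an $r$-net.

A function $F:V\to\mathbb Z$ has *stretch* at most $a$ if it changes by at most $a$ along each edge. It has *load* at most $b$ if it takes each value at most $b$ times. Sorting the nodes by such a function gives a layout of bandwidth less than $(a+1)b$.

## 2 From Local to Global Layouts

In this section, $H=(V,E)$ is a connected graph with $\alpha(H)\le k$, where $k\ge1$. We show how to merge layouts of its balls. For the recursion, it is essential that the resulting bandwidth is linear in the bandwidth $g\ge1$ of the given layouts.

### 2.1 Merging layouts of balls

The merging is guided by a function $h$, which plays the role of a rough layout.

**Proposition 1** *Let $K\ge50$, let $h:V\to\mathbb Z$ have stretch at most 1, and let $T\subset\mathbb Z$ be a finite nonempty set such that*
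$$|\{v:|h(v)-t|\le x\}|\le Kx\qquad(t\in T,\ x\ge1).\tag{3}$$
*Put $\sigma(t):=1+\operatorname{dist}(t,T)/K$ and $r_v:=\sigma(h(v))$. Given, for every $v$, a layout $\tau_v$ of $H[N_{10r_v}(v)]$ of bandwidth at most $g$, one can find in polynomial time a layout of $H$ of bandwidth at most $2500kK^2g$.*

**Proof.** Note that $|\sigma(t)-\sigma(t')|\le|t-t'|/K$. Choose *centers* one at a time, each outside the balls $N_{r_c}(c)$ of the earlier centers $c$, until these balls cover $V$.

For a center $c$, let $B_c:=N_{10r_c}(c)$. By (1), $|B_c|\le21kr_c$. Let $a$ range over the multiples of $\lceil r_c\rceil$ in $[0,|B_c|]$, of which there are at most $22k$. Define
$$W_{c,a}:=\{v\in B_c:|\tau_c(v)-a|\le4r_c\}.$$
Let $U_{c,a}$ be the union of the components of $H[W_{c,a}]$ that meet $N_{r_c}(c)$. Since $|W_{c,a}|\le8r_c+1$, we have $U_{c,a}\subseteq N_{9r_c}(c)$. Put
$$F(v):=\max\{h(c)-6|\tau_c(v)-a|\ :\ (c,a)\text{ such that }v\in U_{c,a}\}.$$
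If $v\in N_{r_c}(c)$, some $a$ satisfies $|\tau_c(v)-a|\le r_c$. Thus $F$ is defined everywhere, and
$$F(v)\ge h(c)-6r_c\ge h(v)-7r_c\qquad(v\in N_{r_c}(c)).\tag{4}$$

We first show that $F$ has stretch at most $6g$. Let $(v,v')$ be an edge and let $(c,a)$ attain the maximum for $v$. Then $v'\in B_c$. If $v'\in W_{c,a}$, then $v'\in U_{c,a}$ and $F(v')\ge F(v)-6g$. Otherwise $|\tau_c(v)-a|\ge4r_c-g$, so
$$F(v)\le h(c)-24r_c+6g.$$
Take a center $c'$ with $v'\in N_{r_{c'}}(c')$. From $r_{c'}\le r_c+(10r_c+r_{c'})/K$ we get $r_{c'}\le2r_c$. Then (4) gives
$$F(v')\ge h(v')-14r_c\ge h(c)-24r_c\ge F(v)-6g.$$

We next bound the load. Fix a value $t$ and write $\sigma:=\sigma(t)$. If $(c,a)$ attains the maximum for a node of value $t$, then $|h(c)-t|\le24r_c$. Hence $|r_c-\sigma|\le r_c/2$, and $\sigma/2\le r_c\le2\sigma$. The centers that occur in this way are therefore more than $\sigma/2$ apart.

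Every node $u$ within distance $\sigma/4$ of one of these centers satisfies $|h(u)-t|\le49\sigma$. So $|h(u)-t_0|\le2K\sigma$, where $t_0$ is a point of $T$ nearest to $t$. By (2) and (3), at most $8K^2$ centers occur. Each pair $(c,a)$ gives value $t$ to at most two nodes, so the load is at most $352kK^2$. Sorting by $F$ gives bandwidth less than $(6g+1)\cdot352kK^2\le2500kK^2g$. □

### 2.2 Chains of cuts

Put $D:=3000k^3$, and let $\rho:V\to\{20,21,\dots\}$ be given. A *cut* is a set $A\subseteq V$ such that some set of at most $13k$ nodes meets every edge between $A$ and $V\setminus A$. A pair $(A,A')$ of cuts is a *step* if, for some positive integer $y$, called its *scale*,
$$N_{2y}(A)\subseteq A',\qquad|A'\setminus A|\le Dy,\qquad\rho(v)\ge y/D\quad(v\in A'\setminus A).\tag{5}$$
This is easy to test, since it suffices to try the least $y$ that satisfies the second condition. A *chain* is a sequence of cuts $\emptyset=A_0\subsetneq A_1\subsetneq\dots\subsetneq A_m=V$ in which consecutive pairs are steps.

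**Proposition 2** *Given a chain and, for every $v$, a layout of $H[N_{\rho(v)}(v)]$ of bandwidth at most $g$, one can find in polynomial time a layout of $H$ of bandwidth at most $(100k)^7g$.*

**Proof.** Let $y_i$ be the scale of $(A_{i-1},A_i)$, and call $P_i:=A_i\setminus A_{i-1}$ a *piece*. Put $t_0:=0$, $t_i:=t_{i-1}+2y_i$ and $T:=\{t_0,\dots,t_m\}$.

For $v\in P_i$, let $a(v)$ and $b(v)$ be the distances from $v$ to the nearest node of $A_{i-1}$ and of $V\setminus A_i$, respectively. The distance to the empty set is infinite. By (5), $a(v)+b(v)\ge2y_i+1$. Define
$$h(v):=\begin{cases}t_{i-1}+a(v)&\text{if }a(v)\le y_i,\\ t_i+1-b(v)&\text{if }b(v)\le y_i,\\ t_{i-1}+y_i&\text{otherwise.}\end{cases}$$
Then $h(P_i)\subseteq(t_{i-1},t_i]$, and $h$ changes by at most 1 along the edges inside a piece. Every other edge joins some $P_i$ to $P_{i+1}$, and its ends have values $t_i$ and $t_i+1$. So $h$ has stretch at most 1.

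To verify (3), fix $t\in T$ and $x\ge1$, and consider the pieces on one side of $t$. Those whose intervals lie entirely within distance $x$ of $t$ contain at most $Dx/2$ nodes in total. At most one further piece contributes. If its scale is at most $2x$, it has at most $2Dx$ nodes. Otherwise, each of its contributing nodes is the start of a path of length at most $2x$ that crosses the cut bounding the piece on the side of $t$. By (1), there are at most $13k(4kx+1)\le2Dx$ such nodes. The two sides together contribute at most $5Dx$.

Thus (3) holds with $K:=20D$. For $v\in P_i$ we have $\operatorname{dist}(h(v),T)\le y_i$, so $10r_v\le10+y_i/(2D)\le\rho(v)$. Proposition 1 now gives bandwidth at most $10^6kD^2g\le(100k)^7g$. □

## 3 Finding the Layouts

We now show that a chain can be found within a small family of cuts, provided each $\rho(v)$ is about the radius at which the bandwidth around $v$ comes close to $k$.

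### 3.1 Candidate cuts

Let $H=(V,E)$ be a connected graph with $n$ nodes, and let $k,s\ge1$ be integers. Let $\rho$ be as in Section 2.2, and let $C\subseteq V$ be such that every node is within distance $\min_v\rho(v)$ of $C$.

Take a set $S\subseteq C$ with $1\le|S|\le s$ and an integer $z\ge0$ with $|N_{z+1}(S)\setminus N_z(S)|\le13k$. Form the union of $N_z(S)$ and any collection of components of $H-N_z(S)$. The sets obtained in this way and their complements are called *candidates*. They include $V$ and $\emptyset$.

The layer $N_{z+1}(S)\setminus N_z(S)$ meets every edge leaving such a set, so candidates are cuts. It also meets every component of $H-N_z(S)$. Since only $z\le n$ matters, the number of candidates is at most
$$(|C|+1)^s\,(n+1)\,2^{13k+1}.\tag{6}$$

In the rest of this subsection and in the next one, we assume the following.

**(∗)** *We have $\phi(H)\le k$. Every node $v$ belongs to a set $Z_v\subseteq N_{6\rho(v)}(v)$ of at least two nodes such that $H[Z_v]$ is connected and $\phi(H[Z_v])>k-s$.*

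For the analysis, fix a layout of bandwidth at most $k$ and identify each node with its position. Put $w(v):=6k\rho(v)$, so that $Z_v\subseteq[v-w(v),v+w(v)]$.

Let $p$ be an integer, possibly larger than $n$, such that some $Z_v$ lies in $[1,p]$. Let $q(p)$ be the largest value of $\min Z_v$ among these sets. Let $L(p)$ be the union of the components of $H[V\cap[1,p]]$ that contain a node not exceeding $q(p)$. Since $q$ is nondecreasing,
$$L(p)\subseteq[1,p],\qquad N_y(L(p))\subseteq L(p')\quad\text{whenever }p'\ge p+ky.\tag{7}$$
Moreover, $L(p)$ contains $[1,q(p)]$ and every $Z_v$ lying in $[1,p]$. Hence, for every node $u$ and integer $x\ge w(u)$,
$$v\notin L(u+x)\quad\Longrightarrow\quad v>u-w(u)\ \text{ and }\ v+w(v)>u+x.\tag{8}$$

Let $\theta:=9k$. The next proposition is the only place where the bandwidth of the sets $Z_v$ is used.

**Proposition 3** *Assume (∗). For every node $u$ and integer $x\ge w(u)$, there is a candidate $A^+(u,x)$ such that*
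$$L(u+x)\subseteq A^+(u,x),\qquad N_{2x}(A^+(u,x))\subseteq L(u+\theta x).$$

**Proof.** Let $p:=u+x$. If $p\ge n$, take $V$. Otherwise let $q:=q(p)$, and let $Z\subseteq[q,p]$ be a set $Z_v$ that defines $q$. Let $X$ be the nonempty set of nodes of $L(p)$ that have a neighbor outside $L(p)$. Such a neighbor exceeds $p$, so $X\subseteq(p-k,p]$.

Consider the components of $H[V\cap(q-k,p]]$ that meet $X$. Each contains a node not exceeding $q$. Indeed, follow a path in $L(p)$ from a node of $X$ to $[1,q]$, and stop at its first node in $[1,q]$.

We claim that there are at most $s$ such components. Otherwise $s$ of them are disjoint from the connected set $Z$. Let $a<b$ be adjacent nodes of $Z$. Each of these $s$ components has a node at most $b$ and a node larger than $b-k$. No edge jumps over $k$ consecutive positions, so each component meets $(b-k,b]$. It follows that $|Z\cap(a,b]|\le k-s$. The order induced on $Z$ then has bandwidth at most $k-s$, contradicting (∗).

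Each of the components has at most $p-q+k\le x+w(u)+k\le3x$ nodes. Choose a node of $X$ in each, and a node of $C$ within distance $x$ of it. These nodes of $C$ form a set $S$ with
$$1\le|S|\le s,\qquad X\subseteq N_{4x}(S),\qquad N_{5x}(S)\subseteq N_{6x}(X).$$
The last set has at most $k+12kx\le13kx$ nodes. Hence some integer $z\in[4x,5x)$ satisfies $|N_{z+1}(S)\setminus N_z(S)|\le13k$.

Since $X\subseteq N_z(S)$, every component of $H-N_z(S)$ is contained in $L(p)$ or disjoint from it. Therefore $A^+(u,x):=L(p)\cup N_z(S)$ is a candidate. By (7), $N_{2x}(A^+(u,x))\subseteq N_{8x}(L(p))\subseteq L(u+\theta x)$. □

Reversing the layout gives sets $R(p)\subseteq[p,n]$ that satisfy the mirror images of (7) and (8). After taking complements, it also gives candidates $A^-(u,x)$ with
$$R(u-x)\subseteq V\setminus A^-(u,x),\qquad N_{2x}(V\setminus A^-(u,x))\subseteq R(u-\theta x).$$

### 3.2 Existence of a chain

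**Proposition 4** *Under (∗), there is a chain consisting of candidates.*

**Proof.** Let $\Lambda:=3\theta^2$. Scan the nodes by nondecreasing $w$, and declare $v$ an *anchor* unless an earlier anchor $u$ satisfies $|u-v|\le\Lambda w(v)$. Then:

(i) distinct anchors $u,u'$ satisfy $|u-u'|>\Lambda\max\{w(u),w(u')\}$;

(ii) every node $v$ has an anchor $u$ with $w(u)\le w(v)$ and $|u-v|\le\Lambda w(v)$.

The *right scales* of an anchor $u$ are $x=\theta w(u),\theta^2w(u),\dots$, stopped as follows. If the next anchor on the right is $u+\Delta$, stop at the largest $x$ with $\theta x\le\Delta/3$. This value exists by (i), and it satisfies $\Delta<\Lambda x$. If there is no next anchor, stop as soon as $u+x\ge n$. The *left scales* are defined symmetrically.

Go through the anchors from left to right. For each anchor $u$, list the sets $A^-(u,x)$ by decreasing left scale, and then the sets $A^+(u,x)$ by increasing right scale. The list begins with $\emptyset$ and ends with $V$. We show that each consecutive pair $(A,A')$ has a positive integer $y$ with
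$$N_{2y}(A)\subseteq A',\qquad|A'\setminus A|\le2\Lambda y,\qquad w(v)\ge y/(2\Lambda)\quad(v\in A'\setminus A).$$
This implies (5), because $12k\Lambda\le D$. Deleting repetitions then gives a chain.

*Case 1: $A=A^-(u,\theta w(u))$ and $A'=A^+(u,\theta w(u))$.* Take $y:=w(u)$. We first check that $L(u+y)\cup R(u-y)=V$. This is clear if all nodes lie in $(u-y,u+y)$. Otherwise, from any node follow a path up to its first node outside that interval. If the path ends on the left, it lies in $L(u+y)$. If it ends on the right, it lies in $R(u-y)$.

As $A$ is disjoint from $R(u-y)$, we get $A\subseteq L(u+y)$. Hence $N_{2y}(A)\subseteq L(u+\theta y)\subseteq A'$. The set $A'\setminus A$ lies in $[u-\theta^2y,u+\theta^2y]$, so it has at most $\Lambda y$ nodes. For $v$ in this set, consider the anchor given by (ii). If it is $u$, then $w(v)\ge y$. Otherwise (i) gives $\Lambda w(v)\ge\Lambda y-\theta^2y$, so $w(v)\ge y/2$.

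*Case 2: $A=A^+(u,x)$ and $A'=A^+(u,\theta x)$.* Take $y:=x$. The inclusion follows from Proposition 3. By (8), $A'\setminus A\subseteq(u-w(u),u+\theta^2x]$, so this set has at most $\Lambda x$ nodes. Each of its nodes $v$ satisfies $v+w(v)>u+x$. Thus either $w(v)\ge x/2$ or $v>u+x/2$. In the latter case $v$ is at least $x/2$ positions away from every anchor, since $\theta^2x\le\Delta/3$ when a next anchor exists. Then (ii) gives $w(v)\ge x/(2\Lambda)$. Two consecutive sets $A^-$ are handled symmetrically.

*Case 3: $A=A^+(u,x)$ and $A'=A^-(u',x')$, where $u'=u+\Delta$ is the next anchor.* Take $y:=\min\{x,x'\}$, so that $\Delta<\Lambda y$. We have $N_{2y}(A)\subseteq[1,u+\Delta/3]$ and $V\setminus A'\subseteq[u'-\Delta/3,n]$, which gives the inclusion.

By (8) and its mirror image, $A'\setminus A\subseteq(u-w(u),u'+w(u'))$, so this set has at most $2\Delta\le2\Lambda y$ nodes. Each of its nodes $v$ satisfies $v+w(v)>u+y$ and $v-w(v)<u'-y$. Thus either $w(v)\ge y/2$ or $u+y/2<v<u'-y/2$. In the latter case (ii) gives $w(v)\ge y/(2\Lambda)$. □

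### 3.3 The recursive scheme

Let $G$ be the input graph, with $n$ nodes, and let $k_0$ be the input value of $k$. Put $s:=\lceil\sqrt{k_0}\rceil$ and $b:=\lceil n^{1/s}\rceil$. Procedure LAYOUT$(H,i,k)$, given in Figure 1, receives a connected graph with at most $100k_0b^i$ nodes. The initial call is LAYOUT$(G,s,k_0)$.

> **procedure** LAYOUT$(H,i,k)$
>
> 1. If $H$ has at most $100k_0$ nodes, return any layout.
> 2. If $k\le0$ or $\alpha(H)>k$, return FAIL.
> 3. Put $r_0:=20b^{i-1}$. For $r=r_0,2r_0,4r_0,\dots$, up to the first value $r\ge\max\{2r_0,|V(H)|\}$, compute an $r$-net $C_r$ of $H$. For each $c\in C_r$, call LAYOUT on $H[N_{2r}(c)]$, with parameters $(i-1,k)$ if $r=r_0$ and $(i,k-s)$ otherwise.
> 4. If a call with $r=r_0$ failed, return FAIL. The last value of $r$ gives a single call, on $H$ itself. If that call succeeded, return its layout.
> 5. For each $v$ and $r$, fix $c(v,r)\in C_r$ within distance $r$ of $v$. Let $2\rho(v)$ be the least $r$ for which the call at $c(v,r)$ failed.
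> 6. List the candidates for $C:=C_{r_0}$. Search for a path from $\emptyset$ to $V(H)$ in the directed graph of steps between candidates. If there is none, return FAIL. Otherwise return the layout given by Proposition 2.

Figure 1: Recursive procedure that finds a layout of $H$ or proves $\phi(H)>k$.

**Proof of Theorem 1.** If Step 3 is reached, then $i\ge1$ and $k\ge1$. By (1), a ball of radius $2r_0$ has at most $80kb^{i-1}+1\le100k_0b^{i-1}$ nodes, so all calls respect the size bound. In Step 5 we have $\rho(v)\ge r_0\ge20$. The call at $c(v,\rho(v))$ succeeded on a ball containing $N_{\rho(v)}(v)$, so the layouts required by Proposition 2 are available.

The nonnegative integer $i+\lceil k/s\rceil$ is initially at most $2s$, and it drops by one in every recursive call. The recursion therefore has depth at most $2s$. By Proposition 2, a layout returned by the initial call has bandwidth at most
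$$100k_0\cdot(100k_0)^{14s}\le(100k_0)^{15s}.$$

We show by induction that a call with $\phi(H)\le k$ does not fail. It does not fail in Step 2, nor, by induction, in Step 4. If Step 5 is reached, let $Z_v$ be the ball of the failed call at $c(v,2\rho(v))$. This ball is connected, contains $v$, and lies in $N_{6\rho(v)}(v)$. It has more than $100k_0$ nodes and, by induction, bandwidth larger than $k-s$. Hence (∗) holds, and Step 6 finds a chain by Proposition 4.

It remains to bound the time. By (2), $|C_{r_0}|\le10k_0b$. Since $b\le2n^{1/s}$, the bound (6) is $2^{O(k_0)}n^2$. One call therefore takes $2^{O(k_0)}n^{O(1)}$ time, apart from its recursive calls.

By (1) and (2), for each $r$ a node lies in at most $2(5kr+1)/r\le11k$ of the balls of Step 3. There are at most $2+\log n$ values of $r$. At any depth of the recursion, the total number of nodes in all calls is thus at most
$$n\,\bigl(11k_0(2+\log n)\bigr)^{2s}.$$
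This is $2^{O(k_0)}n^2$, by the inequality $2st\le s^2+t^2$ with $t=\log(2+\log n)$. □

In particular, the least $k$ for which the algorithm succeeds is a lower bound on $\phi(G)$ that satisfies $\phi(G)\le(100k)^{15\lceil\sqrt k\rceil}$, whatever the size of $G$.

**Corollary 1** *There is a randomized polynomial time algorithm that, with high probability, returns a layout of $G$ of bandwidth $(2\phi)^{O(\sqrt\phi)}$, where $\phi=\phi(G)\ge1$.*

**Proof.** Apply Theorem 1 for $k=1,\dots,\lceil\log n\rceil$, stopping at the first success. This takes polynomial time, and a first success has $k\le\phi$. If all runs fail, then $\phi>\log n$. In that case use the randomized polynomial time algorithm of [8], which with high probability has ratio $O(\log^3n\sqrt{\log n\log\log n})$. Its layout has bandwidth $O(\phi^5)$. □

## 4 Trees That Are Hard to Lay Out

The notation of this section is independent of that of Sections 2 and 3. Theorem 2 follows from one reduction.

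**Proposition 5** *Let $\Phi$ be a Boolean formula with $\nu\ge1$ variables and size $m\ge\max\{\nu,2\}$, and let $\kappa,j\ge1$ be integers. There is a tree $G$ with at most*
$$2^{j\nu/\kappa}\,(\kappa m)^{O(j4^j)}$$
*nodes, constructible in time polynomial in this bound, such that $\phi(G)\le33\kappa j$ if $\Phi$ is satisfiable and $\phi(G)\ge2^j$ otherwise.*

**Proof of Theorem 2.** In both parts we use $k:=33\kappa j$.

For (a), let $c$ bound the exponents of the assumed algorithm and of the construction. Put $a:=\lceil c/\varepsilon\rceil$ and $\kappa:=aj$, so that $k=33aj^2$. Since $g(k)=2^{o(\sqrt k)}$, we can fix a constant $j$ with $g(k)<2^j$. The algorithm then decides satisfiability in $2^{c\nu/a}m^{O(1)}\le2^{\varepsilon\nu}m^{O(1)}$ time.

For (b), take $j:=\lfloor\frac14\log\nu\rfloor$ and $\kappa:=\lceil\nu^{1/(5C)}\rceil$. Then $k^C<2^j$ for large $\nu$. If $m=\nu^{O(1)}$, the logarithm of the size bound is $j\nu/\kappa+O(\sqrt\nu\log^2\nu)=O(\nu^{1-1/(6C)})$. □

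The rest of the section proves Proposition 5. The basic gadget has $\kappa+1$ long paths that count cyclically, and one path that checks them. The relative shifts of the counters encode an assignment, which is tested again at every value of the count. For an unsatisfiable formula, every short stretch of the gadget then contains two overlapping subgadgets. Because these overlaps occur everywhere, those of different gadgets cannot avoid one another.

### 4.1 Encoding the formula

Put $N:=2^{\lceil\nu/\kappa\rceil}$. After adding dummy variables, an assignment is a tuple $(a_1,\dots,a_\kappa)\in\mathbb Z_N^\kappa$, written in binary. Define
$$\Psi(x_0,\dots,x_\kappa):=\Phi(x_1-x_0,\dots,x_\kappa-x_0),$$
with differences taken modulo $N$.

Each bit of a difference has a formula of polynomial size. By Spira's theorem [13], any formula can be converted in polynomial time into an equivalent one of logarithmic depth, with binary AND and OR gates and literals at the leaves. By duplicating subformulas, we may thus write $\Psi$ as a complete 4-ary tree of height $d=O(\log m)$, with $d\ge1$, in which every gate has the form
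$$(\Psi_1\vee\Psi_2)\wedge(\Psi_3\vee\Psi_4).$$
Each leaf is a literal on a bit of some $x_t$, and we call $t$ its *owner*. Leaves are regarded as gates of height 0.

Put
$$B:=2^j,\qquad Q:=100B,\qquad M:=Q^{d+1}.$$
The numbers $1,\dots,M$ are called *slots*. Consider the leaf reached from the top gate through the inputs $i_d,\dots,i_1\in\{1,2,3,4\}$. Its slot is $\sum_{e=1}^di_eQ^e$. Its *word* is $w_d\dots w_1$, where $w_e=0$ if $i_e\le2$ and $w_e=1$ otherwise. Leaf slots are at least $Q$ apart and lie in $[Q,M-Q]$.

The *symbols* are the slots, the $2^d$ words and one more symbol $\bot$. We represent them by distinct integers in $(2M,4M]$.

For $t\in\{0,\dots,\kappa\}$, the *$t$-block with value $x\in\mathbb Z_N$* has one entry for each slot $p$:

- If $p$ is not a leaf slot, the entry is the symbol $p$.
- If $p$ belongs to a leaf owned by $t$, the entry is the word of the leaf if its literal is true for $x_t=x$, and $\bot$ otherwise.
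- If $p$ belongs to another leaf, the entry is *blank*.

Superimposing such blocks for $t=0,\dots,\kappa$, with values $x_0,\dots,x_\kappa$, gives $M$ symbols without blanks. We call this sequence the *text* of $(x_0,\dots,x_\kappa)$.

The *checking block* lists the $2^d$ words in increasing binary order. Between two consecutive words it has a *link* of order $e$, where $e$ is the largest index at which they differ. It ends with a link of order $d+1$.

### 4.2 The gadgets

A *type* of depth $i\in\{0,\dots,j\}$ is a string $\pi\in\{1,2,3,4\}^i$. We define a rooted tree $G_\pi$ for each type, and take $G:=G_\emptyset$. Put
$$\Gamma:=600(\kappa+2)BM(12M+2).$$

List the types of depth less than $j$ by nonincreasing depth. Give the first one the number $S_\pi:=1$. Give each later one $\Gamma^6$ times the number of its predecessor, with an extra factor $N$ when the depth changes. Define
$$L_{\pi c}:=\Gamma^cS_\pi\ \ (c=1,2,3,4),\qquad\ell_\pi:=\Gamma^5S_\pi,\qquad\lambda_\pi:=\Gamma^6S_\pi,\qquad L_\emptyset:=\Gamma N\lambda_\emptyset.$$
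For types of depth less than $j$, we then have
$$S_\pi\ge\lambda_{\pi'}\ \text{ if }\pi'\text{ precedes }\pi,\qquad\Gamma N\lambda_\pi\text{ divides }L_\pi.\tag{9}$$

If $\pi$ has depth $j$, then $G_\pi$ is a path with $L_\pi$ nodes, rooted at one end. Otherwise write $L,\ell,\lambda$ for $L_\pi,\ell_\pi,\lambda_\pi$, and put $\Lambda:=(12M+2)\ell$. The tree $G_\pi$ is built as follows.

*Sticks and tokens.* A *stick* is a path with $\ell$ nodes and a color in $\{1,2,3,4\}$. The *token* for a symbol $\sigma$ is a path made of $12M+2$ consecutive sticks. The first has color 4, then the colors $1,2,3$ are repeated $\sigma$ times, and the remaining sticks, at least one, have color 4. Thus a token has $\Lambda$ nodes.

*Blocks.* We turn each block into a path. A symbol becomes its token, a blank becomes $\Lambda$ uncolored nodes, and a link of order $e$ becomes $4Q^e\Lambda$ uncolored nodes.

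In a checking block, the tokens with given bits $w_d,\dots,w_{e+1}$ form a *group of height $e$*. Together with the links between them, they have
$$\Bigl(2^e+\sum_{f=1}^e2^{e-f}\cdot4Q^f\Bigr)\Lambda\le5Q^e\Lambda\tag{10}$$
nodes. Every block therefore has between $M\Lambda$ and $5M\Lambda$ nodes. By the choice of $\Gamma$,
$$5BM\Lambda\le\lambda/100.\tag{11}$$

*Strands.* Let $E:=L/(10M\Lambda)$, which is an integer by (9). There are $\kappa+2$ *strands*, each a path formed by consecutive blocks indexed $-E,\dots,E-1$. For $t=0,\dots,\kappa$, strand $t$ is a *counter*: its block $b$ is the $t$-block with value $b\bmod N$. Strand $\kappa+1$ is the *checker*, and consists of checking blocks. The root is joined to the first node of block 0 of each strand by a path of $NM\Lambda$ edges, called a *leash*.

*Children.* Consider a stick of color $c$ on strand $t$, with nodes numbered $0,\dots,\ell-1$. For every integer $r$ with
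$$0\le r<\ell/(3L_{\pi c}),\qquad r\equiv t\pmod{\kappa+2},$$
identify node $(3r+1)L_{\pi c}$ with the root of a new copy of $G_{\pi c}$. These copies are the *children* of $G_\pi$.

By induction, every node of $G_\pi$ is within distance $NM\Lambda+L/2+L_{\pi4}\le L$ of the root. The strands and leashes have at most $2(\kappa+2)L$ nodes. The numbers $L_{\pi c}$, summed over all children, give at most $L/3$. Hence, again by induction, $G_\pi$ has at most $3(\kappa+2)L$ nodes.

There are $(4^j-1)/3$ types of depth less than $j$, so $L_\emptyset=N^j\Gamma^{2\cdot4^j-1}$. Thus $G$ has at most $N^j\Gamma^{2\cdot4^j}$ nodes. Since $\Gamma\le\kappa m^{O(j)}$, this is the size bound of Proposition 5.

### 4.3 Satisfiable formulas

**Proposition 6** *If $\Phi$ is satisfiable, then $\phi(G)\le33\kappa j$.*

**Proof.** For each type $\pi$ of depth $i$, we construct a function on $G_\pi$ with value 0 at the root, stretch at most 1, and load at most $16\kappa(j-i)+1$. Its values necessarily lie in $[-L_\pi,L_\pi]$. For $i=0$, sorting by this function proves the proposition. The case $i=j$ is immediate, so let $i<j$.

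Let $(a_1,\dots,a_\kappa)$ satisfy $\Phi$, with $0\le a_t<N$, and put $a_0:=0$. Call the integers in $[bM\Lambda,(b+1)M\Lambda)$ *period $b$*, and divide each period into $M$ slots of $\Lambda$ integers. Map counter $t$ increasingly onto consecutive integers, with its block $b+a_t$ in period $b$. Every counter token in period $b$ then agrees with the text of $(b+a_0,\dots,b+a_\kappa)$, a tuple that satisfies $\Psi$.

We place block $b$ of the checker in period $b$. Starting from the top of $\Psi$, choose at each chosen gate one true input among the first two and one among the last two. This selects a true leaf for every word, and the slots of these leaves increase with the words. Map each token of the block increasingly onto the slot of its leaf, where it agrees with the text.

Two tokens separated by a link of order $e$ are placed in slots whose difference is between $Q^e-4Q^{e-1}$ and $3Q^e+4Q^{e-1}$. This also holds for $e=d+1$, between consecutive periods. The number of integers between the two tokens is therefore in $[Q^e\Lambda/2,\,4Q^e\Lambda]$. The link can be mapped monotonically onto these integers with load at most 8. The last link of the checker is simply continued to the right.

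The far end of each leash has received a value of modulus at most $NM\Lambda$. The leash can reach it with load at most 2, by going outward and turning back, with one repeated value if parity requires. The strands and leashes thus have total load at most
$$(\kappa+1)+8+2(\kappa+2)\le16\kappa.$$

Finally, translate the function of each child to the value of its root. Relative to the first value of its stick, the child with index $r$ uses values in $[3rL_{\pi c},(3r+2)L_{\pi c}]\subseteq[0,\ell-1]$. Two distinct sticks have either disjoint or identical images. In the latter case they have the same color and lie on different strands, so they use different indices $r$. The images of the children are therefore pairwise disjoint, which completes the induction. □

### 4.4 Unsatisfiable formulas

Suppose now that $\Phi$, and hence $\Psi$, is unsatisfiable. Fix a layout of $G$ of bandwidth at most $B$. If there is none, there is nothing to prove.

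The *span* of a node set is the smallest real interval containing its positions. A path *crosses* an interval if it has nodes on both sides of it.

We give each copy of $G_\pi$ a *core*. This is an interval of length $L_\pi/50$, all of whose points are within $BL_\pi$ of the position of the root. At depth $j$, take any such interval inside the span of the path.

At smaller depth, let $o$ be the position of the root. Split each strand into two *halves*, just before block 0. Each half has at least $L/10$ nodes, so one of them is more than $L/25$ away from $o$. Its end next to the leash is within $B(NM\Lambda+1)<L/50$ of $o$. Hence each half crosses one of the intervals
$$[o-L/25,\ o-L/50],\qquad[o+L/50,\ o+L/25].$$
If both halves of some counter cross the same interval, take that interval as the core, and call the copy *folded*. Otherwise every counter crosses both intervals, and we take as the core one that the checker also crosses.

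We will use the following property, for a stick of color $c$ in a copy of $G_\pi$.

**(†)** *Every interval of length at least $\Gamma L_{\pi c}/100$ inside the span of the stick contains the core of a child attached to that stick.*

Indeed, some node of the stick is within $B$ positions of the midpoint of the interval. The root of a child is at most $3(\kappa+2)L_{\pi c}$ edges away from that node. The core of this child lies within $(3\kappa+8)BL_{\pi c}\le\Gamma L_{\pi c}/200$ of the midpoint.

**Proposition 7** *Consider a copy of $G_\pi$ of depth less than $j$. Every subinterval $I$ of its core of length $\lambda_\pi$ contains the cores of two children of different types, one core inside the other.*

**Proof.** Suppose that $I$ contains no such pair. We show that the strands must read a common text inside $I$, and extract a satisfying tuple from it.

*Segments.* In a folded copy, consider the two halves that define the core. Otherwise consider one half of each strand that crosses the core. Walk along each of these halves away from the leash, until it first passes the end of $I$ farther from $o$. Retain the part after its last preceding node on the near side of $I$, up to but excluding the node beyond $I$. Discard the incomplete blocks at both ends, and call the result a *segment*.

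A segment lies in $I$. By (11), its two extreme blocks lie within $\lambda/20$ of opposite ends of $I$. We read all segments in order of increasing block index. In a folded copy, the two segments then run through $I$ in opposite directions. From now on, only sticks and tokens of the segments are considered.

*Zones.* The *trunk* of a stick is its span shortened by $\ell/100$ at each end. It has length at least $\ell/2$. Sticks of colors $c<c'$ have disjoint trunks. Otherwise their spans share an interval of length $\ell/50$. By (†), this interval contains the core of a child of type $\pi c'$. That core has length at least $\Gamma L_{\pi c}/50$, so by (†) it contains the core of a child of type $\pi c$. This contradicts our assumption.

Sort the sticks by the left ends of their trunks. A maximal run of sticks of equal color is a *zone*. Every trunk of a zone lies to the left of every trunk of a later zone. Consecutive sticks of a segment have trunks at most $B+\ell/50<\ell/2$ apart, so no zone lies strictly between theirs. They are therefore in the same zone if their colors agree, and in adjacent zones otherwise.

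*Cells.* A token visits zones of colors $4,1,2,3,\dots,1,2,3,4$. Entries two apart in this sequence differ, so the token never turns back. For a token with symbol $\sigma$, the $3\sigma$ inner zones form a maximal run of zones without color 4, which we call its *cell*. The cell determines both the symbol and the direction in which the token runs. Number the cells from left to right. We have three facts.

(C1) If a token immediately follows another in a segment, its cell is the next one in the direction of the first, and it has the same direction. This holds because the colors $3,4,1$ at the junction are distinct.

(C2) If a token lies entirely to the left of another, its cell number is not larger.

(C3) If the first nodes of two tokens are at most $t\Lambda$ edges apart in a segment, where $t\ge1$, their cell numbers differ by at most $6Bt$.

For (C3), note that the trunks of the second sticks of the two tokens are at most $Bt\Lambda+\ell/50$ apart. Each cell strictly between their cells contributes at least $6M$ disjoint trunks to this gap. So there are at most $Bt(12M+3)/(3M)\le5Bt$ such cells.

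*Counter segments are monotone.* By (C1), we only need to examine a blank, say in slot $p+1$. Suppose the token in slot $p$ has cell $c$ and runs to the right. The tokens in slots $p-12B,\dots,p$ occupy the cells $c-12B,\dots,c$. The token in slot $p+2$ has a different symbol from all of these, so by (C3) its cell lies in $(c,c+12B]$.

If that token ran to the left, one of the next $12B$ tokens would occupy cell $c$, which has the wrong symbol. Thus all tokens of a counter segment have the same direction, and their cell numbers are strictly monotone in that direction.

*Counter segments meet.* Take a counter block lying within $\lambda/20$ of the midpoint of $I$. Its first $12B$ tokens have symbols $1,\dots,12B$ and occupy consecutive cells. By (C2) and (C3), every counter segment has a token in one of these cells. By (C1), every counter segment therefore has a block whose first token lies in one common cell.

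All counter segments consequently have the same direction, and by (C2) they run through $I$ in that direction. This is a contradiction if the copy is folded. So the copy is not folded, and by symmetry we may assume that the $\kappa+1$ counter segments run to the right.

*Counter segments stay together.* Suppose their current tokens are all in slot $p$ and cell $c$. If the next slot is not a leaf slot, they all proceed to cell $c+1$ by (C1). If it is a leaf slot, the owner places the tokens of slots $p+1,\dots,p+12B$ in the cells $c+1,\dots,c+12B$. Every other counter places its token of slot $p+2$ in one of these cells. Only cell $c+2$ has the right symbol.

This continues until one of the segments ends, which happens within $\lambda/20$ of the right end of $I$. We obtain a run of consecutive cells whose symbols spell a concatenation of complete texts.

*The checker finds a satisfying tuple.* Take a checking block within $\lambda/20$ of the point three quarters of the way along $I$. By (C2), all its tokens lie in that run of cells. Each of them therefore occupies, in one of the texts, a true leaf whose word is the symbol of the token.

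Two leaves that lie in different texts, or below different gates of height $e\le d$, are at least $Q^{e+1}-4Q^e>50BQ^e$ cells apart. By (10) and (C3), the tokens of a group of height $e$ are at most $30BQ^e$ cells apart. Hence each group of height $e$ lies below a single gate of height $e$ in a single text.

This gate is true, by induction on $e$. For $e=0$ we have just seen this. For $e>0$, the two subgroups of height $e-1$ lie below true inputs of the gate. Their bits $w_e$ show that one of these inputs is among the first two and the other among the last two. Taking $e=d$, we obtain a tuple that satisfies $\Psi$, a contradiction. □

**Proposition 8** *If $\Phi$ is unsatisfiable, then $\phi(G)\ge2^j$.*

**Proof.** In the layout fixed above, we find for each $i=0,\dots,j$ an interval of positive length contained in the cores of $2^i$ copies of pairwise different types of depth $i$. For $i<j$, we require its length to be at least $\lambda_\pi$ for every type $\pi$ of depth $i$. For $i=0$, the core of $G$ will do.

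Given the interval for some $i<j$, process its $2^i$ copies in the reverse of the order in which their types were listed. For a copy of type $\pi$, apply Proposition 7 inside the current interval, and replace the current interval by the smaller of the two cores found. The new interval has length at least $L_{\pi1}/50\ge S_\pi$. By (9), this is enough for the next copy and for all types of depth $i+1$. After all copies are processed, the interval lies in the cores of $2^{i+1}$ children of pairwise different types.

For $i=j$, we obtain $2^j$ node-disjoint paths whose spans contain a common noninteger point. Each path has an edge passing over this point. The left ends of these edges occupy distinct positions, so one of the edges has length at least $2^j$. □

Propositions 6 and 8, together with the size estimate of Section 4.2, prove Proposition 5.

## 5 Conclusions

We have shown that a graph of bandwidth $k$ can be laid out with bandwidth $2^{O(\sqrt k\log k)}$, deterministically in $2^{O(k)}n^{O(1)}$ time or with randomization in polynomial time. The method combines a simple counting bound with an enumeration of cuts described by about $\sqrt k$ approximate locations. Unless formula satisfiability has subexponential algorithms in the sense of Theorem 2(a), a guarantee of $2^{o(\sqrt k)}$ is impossible in $f(k)n^{O(1)}$ time, even for trees.

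A factor $\log k$ in the exponent separates the two results. It comes from the polynomial loss in Proposition 2. We also do not know whether the lower bound follows from $\mathrm{FPT}\ne\mathrm W[1]$ alone. Finally, our constants are far too large for computation, and we have made no experiments. It would be interesting to see whether a restricted family of cuts like that of Section 3.1 can be useful within practical schemes such as those of [3].

## References

[1] A. Abboud, T.D. Hansen, V. Vassilevska Williams and R. Williams, "Simulating Branching Programs with Edit Distance and Friends, or: A Polylog Shaved Is a Lower Bound Made", *Proceedings of the 48th ACM Symposium on Theory of Computing* (2016) 375–388.

[2] A. Blum, G. Konjevod, R. Ravi and S. Vempala, "Semi-Definite Relaxations for Minimum Bandwidth and Other Vertex-Ordering Problems", *Theoretical Computer Science* 235 (2000) 25–42.

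[3] A. Caprara and J.-J. Salazar-González, "Laying Out Sparse Graphs with Provably Minimum Bandwidth", *INFORMS Journal on Computing* 17 (2005) 356–373.

[4] M. Chudnovsky, D. Lokshtanov and E. Nevo, "Forbidden Subgraphs of Graphs with Low Bandwidth", arXiv:2609.01949 (2026).

[5] F.R.K. Chung and P.D. Seymour, "Graphs with Small Bandwidth and Cutwidth", *Discrete Mathematics* 75 (1989) 113–119.

[6] M.S. Dregi and D. Lokshtanov, "Parameterized Complexity of Bandwidth on Trees", *Proceedings of the 41st International Colloquium on Automata, Languages and Programming* (2014), arXiv:1404.7810.

[7] C. Dubey, U. Feige and W. Unger, "Hardness Results for Approximating the Bandwidth", *Journal of Computer and System Sciences* 77 (2011) 62–90.

[8] U. Feige, "Approximating the Bandwidth via Volume Respecting Embeddings", *Journal of Computer and System Sciences* 60 (2000) 510–539.

[9] E.M. Gurari and I.H. Sudborough, "Improved Dynamic Programming Algorithms for Bandwidth Minimization and the Mincut Linear Arrangement Problem", *Journal of Algorithms* 5 (1984) 531–546.

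[10] R. Impagliazzo and R. Paturi, "On the Complexity of $k$-SAT", *Journal of Computer and System Sciences* 62 (2001) 367–375.

[11] E.J. McShane, "Extension of Range of Functions", *Bulletin of the American Mathematical Society* 40 (1934) 837–842.

[12] J.B. Saxe, "Dynamic-Programming Algorithms for Recognizing Small-Bandwidth Graphs in Polynomial Time", *SIAM Journal on Algebraic and Discrete Methods* 1 (1980) 363–369.

[13] P.M. Spira, "On Time-Hardware Complexity Tradeoffs for Boolean Functions", *Proceedings of the 4th Hawaii International Conference on System Sciences* (1971) 525–527.

[14] H. Whitney, "Analytic Extensions of Differentiable Functions Defined in Closed Sets", *Transactions of the American Mathematical Society* 36 (1934) 63–89.
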